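\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\OPT{\mathrm{OPT}}

\title{From Nominal Solvers to Classification-Based Uncertainty Sets:\\ a Sharp Threshold at $e/(e-1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the costs of a combinatorial problem depend on labels predicted by a classifier, a solution can be protected against all label vectors whose loss is at most a given radius. For the misclassification loss, the robust problem reduces exactly to linearly many nominal problems. We ask what a solver for the nominal problem can achieve under the cross-entropy and hinge losses, and find a sharp threshold. With $m$ items, the approximation ratio $e/(e-1)+\varepsilon$ takes $m^{\Theta(1/\varepsilon)}$ calls to the solver, and the ratio $e/(e-1)-\varepsilon$ takes $2^{\Omega(m)}$ calls. If the solver is only $\beta$-approximate, the threshold is $1/(1-e^{-1/\beta})$, which is about $\beta+1/2$. The upper bound holds for every additive classification loss and any number of classes. Shortest paths and spanning trees escape the threshold and admit an approximation scheme. For minimum source--sink cuts, $e/(e-1)$ is optimal under the Small-Set Expansion Hypothesis.
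\end{abstract}

\section{Introduction}

The cost of a road, a supplier or a machine often depends on a discrete state that has to be predicted. Consider $m$ items and a nonempty family $\cS$ of feasible subsets of them. Item $j$ has an unknown label $y_j$ in one of $l$ classes, and costs $v_j(y_j)\ge 0$. Given the covariates, a classifier makes a prediction, which incurs the loss $\ell_j(a)$ if the label turns out to be $a$. Bertsimas and Boucher (2025) \cite{bb} propose to protect against all outcomes of small loss. This leads to the problem
\begin{equation}\label{problem}
\min_{S\in\cS}F(S),\qquad F(S)=\max_{\bm y\in\cU}\sum_{j\in S}v_j(y_j),\qquad
\cU=\Big\{\bm y\ \Big|\ \sum_{j=1}^m\ell_j(y_j)\le\rho\Big\}.
\end{equation}
If $\rho$ is a suitable order statistic of validation losses, the realized cost of any solution $S$ exceeds $F(S)$ with probability at most a prescribed $\alpha$ \cite[Theorem 3.1]{bb}.

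Bertsimas and Boucher discuss three classification losses. The misclassification loss gives the budget set of Bertsimas and Sim (2003) \cite{bs}, who solve (\ref{problem}) with $m+1$ calls to a solver for the \emph{nominal} problem of minimizing a linear cost over $\cS$. Their reduction also preserves approximation ratios. The cross-entropy and hinge losses take the confidence of each prediction into account, and for these two \cite{bb} suggests cutting planes. We ask how much of the Bertsimas--Sim theorem survives: \emph{how well can a nominal solver solve (\ref{problem}) for these losses?}

Reductions to the nominal problem are known for several convex sets. Nikolova (2010) \cite{nikolova} turns an exact nominal solver into an approximation scheme for axis-parallel ellipsoids, which are the sets of the squared loss. Poss (2018) \cite{poss} extends the Bertsimas--Sim algorithm to polytopes defined by knapsack constraints, and Elbassioni (2019) \cite{elbassioni} gives reductions based on linear relaxations. On the negative side, Buchheim (2020) \cite{buchheim} rules out exact oracle-polynomial algorithms for general discrete, polyhedral and ellipsoidal sets. The set $\cU$ consists of the \emph{integer} points of a knapsack constraint. Relaxing integrality gives the ratio $2$, or $\beta+1$ with a $\beta$-approximate solver (see Section \ref{sec:nested}), and we know of no better general bound in the literature.

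The closest work on integer adversaries is that of Chen et al.\ (2022) \cite{cwz} on knapsack interdiction. In our terms, they give a polynomial-time approximation scheme when labels are binary and the feasible sets are the complements of the sets satisfying a fixed number of packing constraints. Their method solves a linear program over those constraints, so it does not apply to a family known only through a solver.

\subsection{Contributions}

For $\beta\ge1$, let
\[
r_\beta=\frac{1}{1-e^{-1/\beta}}.
\]
Thus $r_1=e/(e-1)\approx1.582$, and $\beta+0.5<r_\beta<\beta+0.582$. We prove the following results.
\begin{enumerate}
\item For any losses $\ell_j$ and any family $\cS$, the ratio $r_\beta+\varepsilon$ can be attained with $(ml)^{O(1/\varepsilon)}$ nonadaptive calls to a $\beta$-approximate nominal solver.
\item The ratio and the order of the exponent are both optimal, already for the binary cross-entropy or hinge loss, and even for adaptive randomized algorithms. The ratio $r_\beta+\varepsilon$ requires $m^{\Omega(1/\varepsilon)}$ calls, and the ratio $r_\beta-\varepsilon$ requires $2^{\Omega(m)}$ calls. These bounds are unconditional.
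\item For shortest paths and spanning trees, (\ref{problem}) has a polynomial-time approximation scheme. For minimum source--sink cuts, it is NP-hard to improve on $e/(e-1)$ under the Small-Set Expansion Hypothesis.
\end{enumerate}

Section \ref{sec:motivation} shows where the difficulty comes from. Section \ref{sec:upper} gives the algorithm and Section \ref{sec:lower} the lower bounds. Section \ref{sec:classical} treats paths, trees and cuts.

\subsection{Notations and Definitions}

We write $[m]=\{1,\dots,m\}$ and use bold letters for label vectors. A cost vector $\pi$ is identified with the linear function $\pi(S)=\sum_{j\in S}\pi_j$. We assume that $\cU$ is nonempty, and denote the optimal value of (\ref{problem}) by $\OPT$. A solution $S\in\cS$ has \emph{ratio} $r$ if $F(S)\le r\,\OPT$.

A \emph{$\beta$-solver} takes a cost vector $\pi\ge0$ and returns $S\in\cS$ with $\pi(S)\le\beta\min_{S'\in\cS}\pi(S')$. A \emph{black-box algorithm} knows the costs, the losses and the radius, and has access to $\cS$ only through such a solver. In statements about running time, $\beta$, the costs, and the weights and budget defined below are rational.

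\section{Motivation with Knapsack Constraints}\label{sec:motivation}

In this section, we put (\ref{problem}) in a normal form and describe the sets on which all our lower bounds are built.

\subsection{Turning a Loss into a Budget}

Define the \emph{weight} $w_j(a)=\ell_j(a)-\min\ell_j$ of a label and the \emph{budget} $B=\rho-\sum_j\min\ell_j$. Give the name $0$ to a most expensive label of weight zero, put $c_j=v_j(0)$, and call $d_j(a)=v_j(a)-c_j$ the \emph{deviation} of label $a$. Deleting the other labels with $d_j(a)\le0$ or $w_j(a)>B$ does not change $F$. We may therefore assume that every nonzero label satisfies $d_j(a)>0$ and $0<w_j(a)\le B$.

A \emph{scenario on $S$} is a label vector $\bm y$ that vanishes outside $S$. Write $w(\bm y)$ and $d(\bm y)$ for its total weight and deviation, and call it \emph{feasible} if $w(\bm y)\le B$. Then
\[
F(S)=c(S)+\max\{d(\bm y)\mid \bm y\text{ is a feasible scenario on }S\}.
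\]
In particular, $F$ is nondecreasing under inclusion.

Conversely, for binary labels, any positive weights $w_j=w_j(1)$ arise from both losses of interest, up to a common factor $\theta>0$ that the radius absorbs. For the cross-entropy loss, take the predicted probabilities $\hat y_j=1/(1+e^{\theta w_j})$. The hinge loss equals $2|y_j-\hat y_j|$ \cite[Proposition 2]{bb}, so take $\hat y_j=1/2-\theta w_j/4$ with $\theta$ small.

\subsection{Staircase Sets}

A \emph{staircase} has binary labels, $K$ \emph{types}, and budget $B=2(n+1)^K$. Type $\tau\in[K]$ consists of $n$ items of weight $(n+1)^{\tau-1}$. For each $\tau$ there is one further item $g_\tau$, called a \emph{gate}, of weight $B+1-(n+1)^{\tau-1}$. Deviations are arbitrary, and items of certain cost may be added. Let $E_{<\tau}$ be the union of the types before $\tau$, and write $d(A)=\sum_{j\in A}d_j(1)$ for a set $A$ of items.

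\begin{proposition}\label{prop:stair}
For a staircase,
\[
F(S)=c(S)+\max\Big\{d(S\cap E_{<K+1}),\ \max_{\tau:\,g_\tau\in S}\big[d(g_\tau)+d(S\cap E_{<\tau})\big]\Big\}.
\]
\end{proposition}

\begin{proof}
The set $E_{<\tau}$ has weight $(n+1)^{\tau-1}-1$. Hence all types fit in the budget together. No two gates fit together. The budget left by $g_\tau$ accommodates all of $E_{<\tau}$ and no other item.
\end{proof}

For example, let $K=2$ and $c=0$, and suppose that every solution contains the gate $g_2$, of deviation $2/3$, and no other gate. A solution whose two types contribute the deviations $(a,b)$ has $F=\max\{2/3+a,\ a+b\}$. The profile $(1/3,2/3)$ has value $1$. It is the midpoint of $(2/3,0)$ and $(0,4/3)$, which both have value $4/3$, so no linear function of the profile prefers it to both. With more types, this gap grows to $e/(e-1)$.

Staircases do not require a poor classifier or an unusual radius. Suppose that the labels are independent and that the cross-entropy predictions above are their true probabilities. The coverage of $\cU$ is continuous in $\theta$ and tends to $1$ as $\theta\to\infty$. Its limit as $\theta\to0$ is at most $(K+1)2^{-K}$, because at most one gate may deviate. So for $K\ge4$ and any $\alpha\in(0,1/2]$, some $\theta$ gives coverage exactly $1-\alpha$.

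\section{Deriving Approximation Guarantees}\label{sec:upper}

We first bound $F$ by a maximum of a few linear functions that are ordered pointwise. We then use this order to merge them into a single cost vector.

\subsection{Nested Linear Bounds}\label{sec:nested}

Fix integers $s\ge2$ and $q\ge1$. A label is \emph{light} if its weight is at most $B/s$, and \emph{heavy} otherwise. A feasible scenario has at most $s-1$ heavy labels. For $\lambda\ge0$, let
\[
\varphi_j(\lambda)=\max_{a\text{ light}}\{d_j(a)-\lambda w_j(a)\}.
\]
This function is nonnegative and nonincreasing. The \emph{steps} of item $j$ are the edges of positive slope of the upper concave envelope of the points $(w_j(a),d_j(a))$ with $a$ light. They start at label $0$ and have decreasing slopes. Let $\Lambda$ consist of $0$ and the slopes of all steps, so that $|\Lambda|\le ml$.

A \emph{guess} consists of:
\begin{itemize}
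\item disjoint sets $H,R\subseteq[m]$ with $|H|\le q$ and $|R|\le(s-1)q$;
\item a number $\Delta$ that is a difference of two deviations, possibly equal ones;
\item an integer $k\in[q]$ and multipliers $\lambda_1\ge\dots\ge\lambda_k$ in $\Lambda\cup\{\infty\}$.
\end{itemize}
There are at most $q(ml+1)^{(s+1)q+2}$ guesses. Given a guess, define
\[
L_\lambda(S)=c(S)+\sum_{j\in S\setminus H}\varphi_j(\lambda)\quad(\lambda<\infty),\qquad L_\infty=0,\qquad L^i=L_{\lambda_i}.
\]
These are linear functions with $0\le L^1\le\dots\le L^k$. Call item $j$ \emph{admissible} if $j\in H\cup R$, or if for each heavy label $a$ of $j$ there are at least $s-1$ items $j'\in R$ having a label $a'$ with
\[
w_{j'}(a')\le w_j(a)\quad\text{and}\quad d_{j'}(a')\ge d_j(a)-\Delta.
\]

\begin{theorem}\label{thm:nested}
Let $F(S^*)=1$. For some guess, all items of $S^*$ are admissible, $L^i(S^*)\le i/q$ for all $i\in[k]$, and every set $S$ of admissible items satisfies
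\begin{equation}\label{nested}
F(S)\le\frac{2s+1}{q}+\max\Big\{\frac{s}{s-1}\Big(1-\frac kq\Big)+L^k(S),\ \max_{i\in[k]}\Big[1-\frac iq+L^i(S)\Big]\Big\}.
\end{equation}
\end{theorem}

The definitions commute with a rescaling of the costs, so the theorem applies whenever $F(S^*)>0$. The proof uses the greedy order for the multiple-choice knapsack problem (Sinha and Zoltners (1979) \cite{sz}). Guessing the lightest items of each profit class and the critical items of the greedy order follows Chen et al.\ (2022) \cite{cwz}. What we need in addition is the nested form of (\ref{nested}), and a first term precise enough to let us take $s=3$ at no loss.

\begin{proof}
\emph{The greedy scenario.} List the steps of the items of $S^*$ by nonincreasing slope. Each prefix of the list defines a scenario on $S^*$ with light labels. We will use the following consequence of concavity: if the steps of $j$ that have been taken have slope at least $\lambda\ge0$, and its other steps have slope at most $\lambda$, then the label reached attains $\varphi_j(\lambda)$.

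Let $\bm p$ be the scenario of the longest feasible prefix. Let $\lambda_0$ be the slope of the next step, or $0$ if there is none, and put $\zeta=\lambda_0B/s$. Each $p_j$ with $j\in S^*$ attains $\varphi_j(\lambda_0)$. If $\lambda_0>0$, then $w(\bm p)>B-B/s$. In either case,
\begin{equation}\label{t0}
c(S^*)+\sum_{j\in S^*}\varphi_j(\lambda_0)=c(S^*)+d(\bm p)-\lambda_0w(\bm p)\le1-(s-1)\zeta.
\end{equation}
We claim that every feasible scenario $\bm z$ on $S^*$ satisfies
\begin{equation}\label{fill}
c(S^*)+d(\bm z)+\lambda_0\big(B-w(\bm z)\big)\le1+\zeta.
\end{equation}
This is clear if $\lambda_0=0$ or $w(\bm z)>B-B/s$. Otherwise $w(\bm z)<w(\bm p)$, so $w_j(z_j)<w_j(p_j)$ for some $j$, and this $z_j$ is light. Replacing it by $p_j$ keeps $\bm z$ feasible and does not decrease the left side of (\ref{fill}). After finitely many replacements $w(\bm z)>B-B/s$, which proves the claim.

\emph{The guess.} Let $H=\{j\mid d_j(p_j)>1/q\}$. Then $H\subseteq S^*$ and $|H|\le q$. The heavy labels of the items of $S^*$ have deviations in $(0,1]$. For each $i\in[q]$, consider the items of $S^*\setminus H$ that have a heavy label with deviation in $((i-1)/q,i/q]$. Rank them by the least weight of such a label, and put the first $s-1$ in $R$, or all of them if there are fewer. Let $\Delta$ be the largest difference of two deviations that is at most $1/q$. Then every item of $S^*$ is admissible.

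Put $t_0=L_{\lambda_0}(S^*)$. By (\ref{t0}), $t_0\le1-(s-1)\zeta$, and hence
\begin{equation}\label{offset}
1+\zeta-t_0\le\frac{s}{s-1}(1-t_0).
\end{equation}
Let $k=\max\{1,\lceil qt_0\rceil\}$. For $i\in[k]$, let $\lambda_i$ be the smallest $\lambda\ge\lambda_0$ in $\Lambda\cup\{\infty\}$ with $L_\lambda(S^*)\le i/q$. In particular, $\lambda_k=\lambda_0$.

\emph{Transferring a scenario to $S^*$.} Let $S$ consist of admissible items and let $\bm y$ be a feasible scenario on $S$. Obtain $\bm u$ from $\bm y$ by resetting to $0$ the light labels outside $H$, and put $b=B-w(\bm u)$. The labels that were reset have total weight at most $b$. So for every finite $\lambda\ge0$,
\begin{equation}\label{weak}
c(S)+d(\bm y)\le d(\bm u)+\lambda b+L_\lambda(S).
\end{equation}
Outside $H$, the scenario $\bm u$ has at most $s-1$ nonzero labels, all heavy. One at a time, remove those outside $H\cup R$, and substitute the label $a'$ provided by admissibility on an item of $R$ whose current label is $0$. This is possible because there are $s-1$ candidates and at most $s-2$ are occupied. We obtain a scenario $\bm u'$ on $S^*$, with at most $s-1$ nonzero labels outside $H$, such that
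\[
w(\bm u')\le w(\bm u),\qquad d(\bm u')\ge d(\bm u)-(s-1)/q.
\]

Now consider the sublist of those steps of $\bm p$ that belong to items outside $H$. Let $\bm p'$ be the scenario of its longest prefix of weight at most $b$. Let $\lambda$ be the slope of the next step of the sublist, or $\lambda_0$ if the sublist is exhausted. Then $\lambda\in\Lambda$, $\lambda\ge\lambda_0$, and
\[
L_\lambda(S^*)=c(S^*)+d(\bm p')-\lambda w(\bm p').
\]
Let $\bm z$ agree with $\bm u'$ where $\bm u'$ is nonzero, and with $\bm p'$ elsewhere. Then $w(\bm z)\le w(\bm u)+w(\bm p')\le B$. At most $s-1$ nonzero labels of $\bm p'$ are overwritten, each of deviation at most $1/q$. Therefore
\begin{equation}\label{transfer}
d(\bm u)+\lambda b+L_\lambda(S^*)\le c(S^*)+d(\bm z)+\lambda\big(b-w(\bm p')\big)+\frac{2s-2}{q}.
\end{equation}

Suppose first that the sublist is not exhausted. Then $\lambda(b-w(\bm p'))$ is at most the deviation gained in the next step, which is at most $1/q$. So the right side of (\ref{transfer}) is at most $1+(2s-1)/q$. Since $L_\lambda(S^*)\le t_0$, we have $(i-1)/q\le L_\lambda(S^*)\le i/q$ for some $i\in[k]$. Then $\lambda\ge\lambda_i$, and (\ref{weak}) gives
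\[
c(S)+d(\bm y)\le1-\frac iq+L^i(S)+\frac{2s}{q}.
\]

Suppose next that the sublist is exhausted, so that $\lambda=\lambda_0$. Since $b-w(\bm p')\le B-w(\bm z)$, inequality (\ref{fill}) bounds the right side of (\ref{transfer}) by $1+\zeta+(2s-2)/q$. By (\ref{weak}), (\ref{offset}) and $t_0\ge(k-1)/q$,
\[
c(S)+d(\bm y)\le\frac{s}{s-1}\Big(1-\frac kq\Big)+L^k(S)+\frac{2s}{q}.
\]
In both cases (\ref{nested}) follows.
\end{proof}

For comparison, the continuous relaxation corresponds to declaring all labels light and taking $H=\emptyset$. Then $F(S)\le\lambda_0B+L_{\lambda_0}(S)$, while $L_{\lambda_0}(S^*)\le1$ and $\lambda_0B+L_{\lambda_0}(S^*)\le1+\lambda_0(B-w(\bm p))\le2$. Calling the solver on $L_\lambda$ for each $\lambda\in\Lambda$ thus gives the ratio $\beta+1$. If no label uses more than a fraction $1/s$ of the budget, (\ref{t0}) improves this to $\beta+1/(s-1)$. The difficulty therefore comes from predictions so confident that a single error uses much of the budget.

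\subsection{Combining the Bounds into One Cost}

\begin{theorem}\label{thm:upper}
Let $\beta\ge1$ and let $q$ be a positive integer. There is a list of at most $1+q(ml+1)^{4q+2}$ nonnegative cost vectors, not depending on $\cS$, on which the answers of any $\beta$-solver include a solution of ratio $r_\beta+8/q$. For fixed $q$, the list can be computed in polynomial time.
\end{theorem}

Choosing among the answers takes no further calls. Evaluating $F$ is a multiple-choice knapsack problem, which has a fully polynomial approximation scheme (Lawler (1979) \cite{lawler}). Hence every polynomial-time $\beta$-solver yields a polynomial-time algorithm of ratio $r_\beta+\varepsilon$. For vertex cover, for instance, $r_2\approx2.541$. The set $\cU$ is not modified, so its probabilistic guarantee is retained.

\begin{proof}
The first vector of the list is $\pi_j=F(\{j\})$. Since $F(S)\le\pi(S)$, it settles the case $\OPT=0$.

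Take $s=3$ and a rational $r\in[r_\beta,r_\beta+1/q]$, and note that $r>3/2$. For each guess, put $\sigma=k/q$, $L^0=0$, and
\[
\psi(t)=\min\Big\{t+r-1,\ r-\tfrac32(1-\sigma)\Big\},\qquad
\pi=\sum_{i=1}^k\frac{L^i-L^{i-1}}{\psi(i/q)}.
\]
The function $\psi$ is positive and nondecreasing on $[0,1]$, and $\pi\ge0$. We add $\pi$ to the list after raising the costs of the inadmissible items above $\beta\pi([m])$.

We first check that
\begin{equation}\label{integral}
\int_0^\sigma\frac{dt}{\psi(t)}\le\ln\frac{r}{r-1}\le\frac1\beta.
\end{equation}
The second inequality is equivalent to $r\ge r_\beta$. If $\sigma\ge1/3$, put $a=\frac32(1-\sigma)\in[0,1]$. The integral equals
\[
\ln\frac{r-a}{r-1}+\frac{a}{3(r-a)}.
\]
Since $3(r-a)\ge3(r-1)\ge r$, the last term is at most $a/r\le\ln\frac{r}{r-a}$, as required. If $\sigma\le1/3$, the integral equals $\sigma/(r-\frac32+\frac32\sigma)$. This increases with $\sigma$, so it is at most its value at $1/3$.

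Now let $S^*$ be optimal, scale the costs so that $F(S^*)=1$, and take the guess of Theorem \ref{thm:nested}. Summation by parts shows that $\pi$ is a nonnegative combination of $L^1,\dots,L^k$. We may therefore substitute $L^i(S^*)\le i/q$, which gives
\[
\pi(S^*)\le\sum_{i=1}^k\frac{1}{q\,\psi(i/q)}\le\int_0^\sigma\frac{dt}{\psi(t)}\le\frac1\beta.
\]
As all items of $S^*$ are admissible, the solver returns a set $S$ of admissible items with $\pi(S)\le1$. The differences $L^i-L^{i-1}$ are nonnegative and $\psi$ is nondecreasing, so $\pi(S)\ge L^i(S)/\psi(i/q)$. Thus $L^i(S)\le\psi(i/q)$ for all $i\in[k]$ at once. By the definition of $\psi$, every term of the maximum in (\ref{nested}) is at most $r$. Hence $F(S)\le r+7/q\le r_\beta+8/q$.
\end{proof}

\section{Deriving Lower Bounds}\label{sec:lower}

We now show that Theorem \ref{thm:upper} is optimal in its ratio and in the order of its exponent.

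\begin{theorem}\label{thm:lower}
Fix $\beta\ge1$, and take binary labels with either the cross-entropy or the hinge loss. Consider a randomized black-box algorithm that makes at most $T(m)$ calls. Suppose that, for every instance and every $\beta$-solver, it returns a solution of ratio $r$ with probability at least $1/2$.
\begin{enumerate}
\item[(i)] If $r<r_\beta$, then $T(m)=2^{\Omega(m)}$.
\item[(ii)] If $r\le r_\beta+\frac{1}{13q}$ for an integer $q\ge q_0$, where $q_0$ is an absolute constant, then $T(m)=\Omega(m^{q/8})$.
\end{enumerate}
The implied constants depend only on $\beta$, $r$ and $q$.
\end{theorem}

The hard instances are staircases, so the worst case of a given solution is explicit. The obstacle is thus unrelated to the NP-hardness of the knapsack problem. The hard families are also closed under taking supersets. For such a family, exact minimization of a cost with negative entries reduces to one call with nonnegative costs, so for $\beta=1$ the theorem also covers solvers that accept arbitrary signs. As is usual in oracle lower bounds, the proof plants a random solution that a fixed query is unlikely to detect.

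\begin{proof}
\emph{The instance.} Fix an integer $q\ge2$, a rate $\gamma\in(0,1]$ and $\delta\in(0,1/3]$. Put
\begin{equation}\label{levels}
D_i=\frac{(1+\gamma)^{i-1}}{(1+\gamma)^q-1}\quad(i\in[q+1]),\qquad D=D_{q+1}=\frac{1}{1-(1+\gamma)^{-q}}.
\end{equation}
Then $D_{i+1}-D_i=\gamma D_i$ and $D-D_1=1$. The parameters will be chosen so that $D>(1+4\delta)r$.

Let $n$ be large and even, and let $M$ be a positive integer. Take a staircase with $c=0$ whose types are the pairs $(i,h)\in[q]\times[M]$ in lexicographic order. Each item of each type has deviation $2D/n$, and the gate $g_{(i,h)}$ has deviation $D-D_i$. There are $m=qM(n+1)$ items, and other values of $m$ are reached by adding items of zero cost.

Draw $h_1,\dots,h_q$ independently and uniformly from $[M]$. Let $S^*$ contain the $q$ gates $g_{(i,h_i)}$, and each item of type $(i,h_i)$ independently with probability $p_i=(1+3\delta)\gamma D_i/(2D)\le1$. Define
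\[
\cS_0=\{S\mid F(S)\ge D\},\qquad \cS=\cS_0\cup\{S\mid S\supseteq S^*\}.
\]
With probability $1-e^{-\Omega(n)}$, the items of type $(i,h_i)$ in $S^*$ have total deviation at most $(1+4\delta)\gamma D_i$ for every $i$. Proposition \ref{prop:stair} then gives
\begin{equation}\label{planted}
F(S^*)\le\max_{i\in[q+1]}\big[D-D_i+(1+4\delta)(D_i-D_1)\big]\le1+4\delta.
\end{equation}

\emph{Reduction to one query.} Say that a cost vector $\pi\ge0$ \emph{exposes} $S^*$ if $\beta\pi(S^*)<\min_{S\in\cS_0}\pi(S)$. Let $P$ be the supremum over fixed $\pi$ of the probability of this event. Fix an exact solver for $\cS_0$. We obtain a $\beta$-solver for $\cS$ by returning $S^*$ when it is exposed, and copying the solver for $\cS_0$ otherwise.

Fix the random bits of the algorithm and run it on $\cS_0$. Let $S'$ be its output, and append to its queries the indicator vector of $[m]\setminus S'$. These at most $T(m)+1$ vectors do not depend on $S^*$. Suppose that none of them exposes $S^*$ and that (\ref{planted}) holds. Then the algorithm also outputs $S'$ on $\cS$. To have ratio $r$, this set must belong to $\cS\setminus\cS_0$, so it must contain $S^*$ and no member of $\cS_0$. But then the appended vector exposes $S^*$, a contradiction. Averaging over the random bits, we get
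\begin{equation}\label{union}
\tfrac12\le(T(m)+1)P+e^{-\Omega(n)}.
\end{equation}

\emph{Prices.} Fix $\pi\ge0$. The \emph{price} of a type is the cost of its $n/2$ cheapest items, divided by their total deviation $D$. Let $\kappa_{\min}$ be the least price, $\kappa_i$ the price of $(i,h_i)$, and $\kappa_i^-$ the least price of a type strictly before $(i,h_i)$, or $\infty$ if there is none. Let $G$ be the cost of the gates of $S^*$, and put
\[
C=\min\Big\{D\kappa_{\min},\ \min_{i\in[q]}D_i\kappa_i^-\Big\}.
\]
Since $\kappa_{i+1}^-\le\kappa_i$ for $i<q$, and $\kappa_{\min}\le\kappa_q$, we have $C\le D_{i+1}\kappa_i$. That is,
\begin{equation}\label{always}
D_i\kappa_i\ge\frac{C}{1+\gamma}\qquad(i\in[q]).
\end{equation}

For $i\in[q+1]$, the $\lceil nD_i/(2D)\rceil\le n/2$ cheapest items of a type of price $\kappa$ have deviation at least $D_i$. For large $n$, they cost at most $\kappa(D_i+2D/n)\le(1+\delta)\kappa D_i$. If $i=q+1$, or if the type precedes $(i,h_i)$, then these items and the gates of $S^*$ form a member of $\cS_0$, by Proposition \ref{prop:stair}. Hence
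\[
\min_{S\in\cS_0}\pi(S)\le G+(1+\delta)C.
\]

To bound $\pi(S^*)$ from below, condition on $h_1,\dots,h_q$ and cap the costs in type $(i,h_i)$ at their $(n/2)$th smallest value $\omega$. The capped costs sum to at least $2D\kappa_i$, and also to at least $n\omega/2$. By the multiplicative Chernoff bound, except with probability $\exp(-\delta^2p_in/4)$, the items of this type in $S^*$ cost at least
\[
(1-\delta)p_i\cdot2D\kappa_i\ge(1+\delta)\gamma D_i\kappa_i.
\]
This is trivial when $\omega=0$. Since $\beta G\ge G$, we conclude that outside an event of probability $e^{-\Omega(n)}$, uniformly in $\pi$, exposure implies
\begin{equation}\label{exposed}
\beta\gamma\sum_{i=1}^qD_i\kappa_i<C.
\end{equation}

\emph{Part (i).} Take $M=1$ and $\gamma=1/(\beta q-1)$. Then $\beta q\gamma/(1+\gamma)=1$, so (\ref{always}) rules out (\ref{exposed}), and $P=e^{-\Omega(n)}$. Moreover,
\[
D=\frac{1}{1-\big(1-\frac1{\beta q}\big)^q}\longrightarrow r_\beta\qquad(q\to\infty).
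\]
We can therefore fix $q$ and $\delta$ with $D>(1+4\delta)r$, and (\ref{union}) gives the claim.

\emph{Part (ii).} Take $M=n$, $x=1/(\beta q)$ and $\gamma=x+\frac25x^2$. Then
\[
\gamma\Big(1-\frac\gamma3\Big)=x+\frac{x^2}{15}+O(x^3),\qquad \ln(1+\gamma)=x-\frac{x^2}{10}+O(x^3).
\]
For $q\ge q_0$, the first expansion gives $\beta q\gamma(1-\gamma/3)\ge1$. The second gives $D=r_{\beta'}$ with $\beta'=1/(q\ln(1+\gamma))=\beta+\frac{1}{10q}+O(q^{-2})$, uniformly in $\beta$. The derivative of $r_\beta$ is $(2\beta\sinh\frac{1}{2\beta})^{-2}\ge0.92$. So $D\ge r_\beta+\frac1{12q}$ for $q\ge q_0$, and we can fix $\delta$ with $D>(1+4\delta)r$.

If $\kappa_{\min}=0$, then $C=0$ and (\ref{exposed}) fails. Otherwise, call a type a \emph{drop} if its price is below $(D/D_1)\kappa_{\min}$ and also below $1-\gamma/12$ times the price of every earlier type. The drops depend only on $\pi$. Their prices decrease geometrically within $[\kappa_{\min},(D/D_1)\kappa_{\min}]$, so their number is at most a constant $J=J(\beta,q)$.

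If $(i,h_i)$ is not a drop, then $\kappa_i\ge(D/D_1)\kappa_{\min}$ or $\kappa_i\ge(1-\gamma/12)\kappa_i^-$. Either way, $D_i\kappa_i\ge(1-\gamma/12)C$. If it is a drop, (\ref{always}) still gives $D_i\kappa_i\ge(1-\gamma)C$. So if at most $q/4$ of the types $(i,h_i)$ are drops, then
\[
\beta\gamma\sum_{i=1}^qD_i\kappa_i\ge\beta q\gamma\Big(1-\frac{\gamma}{12}-\frac\gamma4\Big)C\ge C,
\]
and (\ref{exposed}) fails. Each $(i,h_i)$ is a drop with probability at most $J/M$, independently of the others. Hence
\[
P\le2^q(J/M)^{q/4}+e^{-\Omega(n)}=O(m^{-q/8}),
\]
and (\ref{union}) completes the proof.
\end{proof}

\section{Classical Optimization Problems}\label{sec:classical}

Theorem \ref{thm:lower} concerns algorithms that know nothing about $\cS$ beyond a solver. In this section, we show that the structure of a specific problem sometimes removes the threshold, and sometimes does not.

\subsection{Shortest Path and Spanning Tree}

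Say that a problem has \emph{approximate Pareto sets} if the following holds for every fixed number of nonnegative linear objectives and every fixed $\eta>0$. In polynomial time, one can list solutions such that each $S^*\in\cS$ is matched by a listed solution up to a factor $1+\eta$ in all objectives simultaneously. Shortest paths and spanning trees have this property (Papadimitriou and Yannakakis (2000) \cite{py}).

\begin{theorem}\label{thm:ptas}
If the nominal problem has approximate Pareto sets, then (\ref{problem}) has a polynomial-time approximation scheme.
\end{theorem}

\begin{proof}
The case $\OPT=0$ is handled as in Theorem \ref{thm:upper}. Take $q=s^2$ and $\eta=1/(s-1)$. For each guess, compute an approximate Pareto set for the objectives $L^1,\dots,L^k$ and the number of inadmissible items. Scale so that $\OPT=1$. For the guess of Theorem \ref{thm:nested}, some listed $S$ has only admissible items and satisfies $L^i(S)\le(1+\eta)i/q$ for all $i$. By (\ref{nested}),
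\[
F(S)\le1+\frac1{s-1}+\frac{2s+1}{s^2}.
\]
It remains to take $s$ large and to compare the listed solutions with the approximation scheme of \cite{lawler}.
\end{proof}

\subsection{Minimum Cut}

Let the items be the edges of an undirected graph, and let $\cS$ be its source--sink cuts.

For an edge-weighted graph on a vertex set $V$, scale the weights so that the degrees sum to $1$. Let $\mu(A)$ be the total degree of $A\subseteq V$, and $\partial(A)$ the weight of the edges leaving $A$. The Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010) \cite{rs} states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two cases: some $A$ with $\mu(A)=\delta$ has $\partial(A)\le\eta\delta$, or all such $A$ have $\partial(A)\ge(1-\eta)\delta$.

We use a consequence due to Raghavendra et al.\ (2012) \cite[Theorem 3.5; see also Remark 3.4]{rst}. Under the hypothesis, for every integer $q\ge2$ and every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for all sufficiently small $\eta>0$, it is NP-hard to distinguish:
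\begin{description}
\item[Yes:] $V$ has a partition $V_1,\dots,V_q$ with $\mu(V_i)=1/q$ and $\partial(V_i)\le2\eta/q$ for all $i$.
\item[No:] $\partial(A)\ge c_\delta\sqrt\eta$ whenever $\delta\le\mu(A)\le1-\delta$.
\end{description}

\begin{theorem}\label{thm:cut}
Let $\varepsilon>0$. For source--sink cuts, (\ref{problem}) can be approximated within $e/(e-1)+\varepsilon$ in polynomial time. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate within $e/(e-1)-\varepsilon$, for binary labels with either the cross-entropy or the hinge loss.
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{thm:upper} with $\beta=1$. For the second, define $D_i$ and $D$ by (\ref{levels}) with $\gamma=1/(q-1)$. Then $D_{i+1}-D_i=D_{i+1}/q$ and $D=1/(1-(1-1/q)^q)$.

Given a graph as above, take copies of $V$ as layers $0,\dots,q$. Contract layer $0$ to the source and layer $q$ to the sink. Each other layer carries the edges of the graph, at a certain cost of $\eta^{-3/4}$ times their weight. The remaining edges have $c_j=0$ and form a staircase with $K=q$ and $n=|V|$. For each $v\in V$, an edge of type $i$ and deviation $D_{i+1}\mu(v)$ joins the copies of $v$ in layers $i-1$ and $i$. The gate $g_i$ joins the source to the sink and has deviation $D-D_i$.

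Every cut contains all gates. It is described by the source sides $A_0=V,A_1,\dots,A_q=\emptyset$ of the layers.

In the Yes case, take $A_i=V_{i+1}\cup\dots\cup V_q$. The certain cost is at most $2q\eta^{1/4}$, and type $i$ contributes the deviation $D_{i+1}-D_i$. By Proposition \ref{prop:stair}, $\OPT\le1+2q\eta^{1/4}$.

In the No case, consider any cut $S$. If some $\mu(A_i)$ lies in $[\delta,1-\delta]$, then $F(S)\ge c_\delta\eta^{-1/4}\ge D$ for small $\eta$. Otherwise, $\mu(A_{i-1})>1-\delta$ and $\mu(A_i)<\delta$ for some $i$, so type $i$ contributes at least $(1-2\delta)D_{i+1}$. Using the gate $g_{i+1}$, or no gate if $i=q$, we obtain
\[
F(S)\ge D-D_{i+1}+(1-2\delta)D_{i+1}\ge(1-2\delta)D.
\]
Taking $q$ large, then $\delta$ small, and then $\eta$ small makes the gap exceed $e/(e-1)-\varepsilon$.
\end{proof}

\section{Conclusion}

Replacing the misclassification loss by a loss that reflects the confidence of the classifier has an exact computational price. With polynomially many calls, the best guarantee obtainable from a nominal solver moves from $\beta$ to $1/(1-e^{-1/\beta})$, and no additive classification loss is worse in this respect than the binary cross-entropy. These are worst-case results, and our enumeration is too large for practical use when $\varepsilon$ is small. Theorem \ref{thm:lower} shows that this is unavoidable near the threshold. It remains open which ratio can be reached with only $O(m)$ calls, the number used by the Bertsimas--Sim algorithm.

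\begin{thebibliography}{99}

\bibitem{bb}
Dimitris Bertsimas and Benjamin Boucher.
\newblock From data to uncertainty sets: a machine learning approach.
\newblock {\em arXiv preprint arXiv:2503.02173}, 2025.

\bibitem{bs}
Dimitris Bertsimas and Melvyn Sim.
\newblock Robust discrete optimization and network flows.
\newblock {\em Mathematical Programming}, 98:49--71, 2003.

\bibitem{buchheim}
Christoph Buchheim.
\newblock A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization.
\newblock {\em Discrete Applied Mathematics}, 285:591--593, 2020.

\bibitem{cwz}
Lin Chen, Xiaoyu Wu, and Guochuan Zhang.
\newblock Approximation algorithms for interdiction problem with packing constraints.
\newblock {\em arXiv preprint arXiv:2204.11106}, 2022.

\bibitem{elbassioni}
Khaled Elbassioni.
\newblock Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations.
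\newblock {\em arXiv preprint arXiv:1907.06786}, 2019.

\bibitem{lawler}
Eugene~L. Lawler.
\newblock Fast approximation algorithms for knapsack problems.
\newblock {\em Mathematics of Operations Research}, 4(4):339--356, 1979.

\bibitem{nikolova}
Evdokia Nikolova.
\newblock Approximation algorithms for reliable stochastic combinatorial optimization.
\newblock In {\em Proceedings of APPROX}, pages 338--351, 2010.

\bibitem{py}
Christos~H. Papadimitriou and Mihalis Yannakakis.
\newblock On the approximability of trade-offs and optimal access of web sources.
\newblock In {\em Proceedings of FOCS}, pages 86--92, 2000.

\bibitem{poss}
Michael Poss.
\newblock Robust combinatorial optimization with knapsack uncertainty.
\newblock {\em Discrete Optimization}, 27:88--102, 2018.

\bibitem{rs}
Prasad Raghavendra and David Steurer.
\newblock Graph expansion and the unique games conjecture.
\newblock In {\em Proceedings of STOC}, pages 755--764, 2010.

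\bibitem{rst}
Prasad Raghavendra, David Steurer, and Madhur Tulsiani.
\newblock Reductions between expansion problems.
\newblock In {\em Proceedings of CCC}, 2012. Numbering as in arXiv:1011.2586.

\bibitem{sz}
Prabhakant Sinha and Andris~A. Zoltners.
\newblock The multiple-choice knapsack problem.
\newblock {\em Operations Research}, 27(3):503--515, 1979.

\end{thebibliography}

\end{document}
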